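# ON THE EXISTENCE OF ASYMPTOTICALLY OPTIMAL FDR PROCEDURES UNDER POSITIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We determine when asymptotic optimality of false discovery rate (FDR) procedures is possible under positive regression dependence (PRDS). The FDR is required to be asymptotically at most $g(\zeta)$, where $\zeta$ is the proportion of true hypotheses and $g$ is a Lipschitz function with $0<g(1)<1$ and $g(\zeta)/\zeta$ nonincreasing. Procedures of arbitrary form are compared by the proportion of hypotheses they reject with probability tending to one, for i.i.d. $p$-values whose distribution function is concave and steeper than $1/g(1)$ at the origin. With $\bar g(\zeta)=\min\{g(\zeta),\zeta\}$, we prove that a uniformly best procedure exists if and only if $\zeta^2/\bar g(\zeta)$ is convex and $\bar g(\zeta)/[\zeta(1-\zeta)]$ is nondecreasing. In that case an explicit optimal procedure controls the FDR for every number of hypotheses. For a constant level $\alpha<1/2$, no optimal procedure exists. Matching all level $\alpha$ procedures at once forces a worst-case FDR of at least $(5/4-o(1))\alpha$ as $\alpha\to0$, and is possible with FDR at most $4\alpha/3$.

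**1. Introduction.** The linear step-up (LSU) procedure of [1] has FDR at most $\zeta\alpha$ under independence and under PRDS [2]. For independent $p$-values, Finner, Dickhaus and Roters [6] recovered the unused part of the level by their asymptotically optimal rejection curve (AORC), which they proved optimal among fixed rejection curves. In their final section they pointed out that the AORC may fail under positive dependence. They also proposed replacing the constant $\alpha$ by a level function $g(\zeta)$. For independent $p$-values, level functions were studied further in [7], and the worst-case FDR of fixed curves in [10].

Under positive dependence, the critical values of the LSU procedure cannot be enlarged within the class of step-up tests [9]. Adaptive procedures outside this class were given in [4, 13]. More recently, the e-closure principle [14] has led to two uniform improvements of the LSU procedure, closed BH [8] and anchored BH [12], neither of which dominates the other. The limits on such improvements that we know of concern restricted classes of tests.

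In this paper we consider all procedures and characterize the level functions for which a best one exists. The usual constant levels are not among them. For $\alpha\le1/4$, the largest level function below $\min\{\alpha,\zeta\}$ that admits a best procedure equals $\alpha$ for $\zeta\ge1/2$ and $4\alpha\zeta(1-\zeta)$ for $\zeta\le1/2$.

Section 2 fixes the model and the optimality criterion. In Section 3 we motivate a bound on the proportion of rejections and derive from it a procedure based on a family of rejection curves. Section 4 gives FDR bounds for finitely many hypotheses. Section 5 shows that the bound on the proportion of rejections is sharp, proves the characterization (Theorem 5.2) and quantifies the failure at constant levels. Section 6 contains some remarks on the scope of the results.

**2. Notation and preliminaries.** A *configuration* consists of a distribution $P$ of $p=(p_1,\dots,p_n)\in[0,1]^n$ and a set $I_0\subseteq\{1,\dots,n\}$ of true hypotheses. Let $n_0=|I_0|$ and $\zeta_n=n_0/n$. We write $\hat F_n$ for the empirical distribution function of the $p$-values and put $N_0(t)=|\{i\in I_0:p_i\le t\}|$. A multiple test $\varphi_n$ is any measurable, possibly randomized, rule for selecting the rejected hypotheses. If it makes $R_n$ rejections, $S_n$ of them correct, then
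$$\mathrm{FDR}(\varphi_n)=\mathbb E\Big[\frac{R_n-S_n}{R_n\vee1}\Big].$$

We use two versions of PRDS. Both are required for all $i\in I_0$ and all decreasing Borel sets $A\subseteq[0,1]^n$.

(P1) $p_i$ is uniform on $[0,1]$, and $P(p\in A\mid p_i=t)$ is nonincreasing in $t$.

(P2) $P(p_i\le t)\le t$ for all $t$, and $P(p\in A\mid p_i\le t)$ is nonincreasing in $t$ where defined.

Averaging over $t$ shows that (P1) implies (P2). Let $\mathcal P_n$ be any class of configurations that satisfy (P2) and that contains all those satisfying (P1). None of our results depends on this choice.

A *level function* is a Lipschitz function $g:[0,1]\to[0,1]$ with $0<g(1)<1$ such that $g(\zeta)/\zeta$ is nonincreasing. Following [6], we call a sequence $\varphi=(\varphi_n)$ *$g$-valid* if
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\,[\mathrm{FDR}(\varphi_n)-g(\zeta_n)]\le0 .$$

REMARK 2.1. The monotonicity of $g(\zeta)/\zeta$ is a natural normalization. Suppose that $\mathrm{FDR}(\varphi_n)\le g(\zeta_n)$ for all configurations with (P1). Replacing $I_0$ by each of its subsets of size $m$ and averaging gives $\mathrm{FDR}(\varphi_n)\le(n_0/m)\,g(m/n)$ for $1\le m\le n_0$.

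For a distribution function $G$ on $[0,1]$, let $P_G$ denote i.i.d. sampling from $G$. The *rejection rate* of $\varphi$ is
$$y_\varphi(G)=\sup\{y\in[0,1]:P_G(R_n\ge ny)\to1\}.$$
Let $\mathcal G$ be the set of concave $G$ with $\lim_{t\downarrow0}G(t)/t>1/g(1)$. An atom at $0$ is allowed. The slope condition excludes the critical and subcritical cases; cf. [5]. A $g$-valid sequence $\varphi$ is *asymptotically optimal* if $y_\varphi(G)\ge y_\psi(G)$ for all $G\in\mathcal G$ and all $g$-valid $\psi$.

Throughout, $\pi=1-\zeta$ denotes a proportion of false hypotheses. We set $\bar g(\zeta)=\min\{g(\zeta),\zeta\}$ and
$$h(\pi)=\frac{\zeta}{\bar g(\zeta)},\qquad d_y(\pi)=h(\pi)\Big(1-\frac\pi y\Big)_+,\quad y\in(0,1],$$
with $h(1)$ defined by continuity. The function $h$ is nonincreasing, satisfies $1\le h\le h(0)=1/g(1)$, and is locally Lipschitz on $[0,1)$. Clearly $d_y$ is nondecreasing in $y$, and
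$$\pi\mapsto d_y(\pi)/(1-\pi)\quad\text{is nonincreasing on }[0,1).\tag{2.1}$$

**3. Derivation of a family of rejection curves.** For concave $G$ let
$$D_G(\pi)=\sup_{0<t\le1}\frac{G(t)-\pi}{t}\in[1-\pi,\infty].$$
This is the smallest slope of a line with intercept $\pi$ lying above $G$. As a supremum of continuous functions, $D_G$ is lower semicontinuous.

We begin with a heuristic argument, which is made rigorous in Theorem 5.1. A sample from $G$ can be explained by a proportion $\zeta$ of true hypotheses whose $p$-values have density at most $D_G(\pi)/\zeta$. Under positive dependence, uniform $p$-values can behave in this way on an event of probability $\zeta/D_G(\pi)$. If a proportion $y$ is then rejected, the false discovery proportion is at least $1-\pi/y$. FDR control therefore requires $D_G(\pi)\ge d_y(\pi)$, which suggests the bound
$$y^*(G)=\sup\{y\in(0,1]:D_G\ge d_y\text{ on }[0,1]\},\qquad\sup\varnothing=0.\tag{3.1}$$
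Thus $G$ has to reach each of the lines $t\mapsto\pi+t\,d_y(\pi)$. Their lower envelope is the rejection curve
$$r_y(t)=\min_{0\le u\le1}\{u+t\,d_y(u)\}.$$
The minimum is attained in $[0,y]$. Moreover, $r_y\le y$, and $r_y$ is nondecreasing in $y$.

The following two conditions will decide whether $y^*$ can be attained.

(C1) $\zeta^2/\bar g(\zeta)$ is convex on $(0,1]$, that is, $d_1$ is convex.

(C2) $\bar g(\zeta)/[\zeta(1-\zeta)]$ is nondecreasing on $(0,1)$, that is, $\pi h(\pi)$ is nondecreasing.

Where $h$ has a right derivative $h'$, the right derivative of $d_y$ at $\pi<y$ is $-s_y(\pi)$, with
$$s_y(\pi)=\frac{h(\pi)}y-h'(\pi)\Big(1-\frac\pi y\Big)=-h'(\pi)+\frac{h(\pi)+\pi h'(\pi)}{y}.\tag{3.2}$$
Under (C1), $h'$ exists and is finite on $[0,1)$. We then define
$$\sigma(\pi,y)=\begin{cases}1/s_y(\pi),&\pi<y,\\ y/h(\pi),&\pi\ge y.\end{cases}$$

LEMMA 3.1. *Assume (C1), and let $\pi\in[0,1)$, $y\in(0,1]$ and $\sigma=\sigma(\pi,y)$. Then*
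$$0<\sigma(0,y)\le\sigma\le y/h(\pi)\qquad\text{and}\qquad r_y(\sigma)=\pi\wedge y+\sigma\,d_y(\pi).$$
*If $h(\pi)+\pi h'(\pi)\ge0$, then $\sigma(\pi,\cdot)$ is nondecreasing.*

PROOF. For $u<y$ we have
$$y\,s_y(u)=(1-\lambda(u))\,h(u)+\lambda(u)\,s_1(u),\qquad\lambda(u)=\frac{y-u}{1-u}\in(0,1].$$
The functions $h$, $s_1$ and $\lambda$ are nonincreasing, and $s_1\ge h$. Hence $s_y$ is nonincreasing, $s_y\ge h/y$, and $d_y$ is convex on $[0,y]$. Together with the monotonicity of $h$, this gives the inequalities.

If $\pi<y$, the convex function $u+\sigma d_y(u)$ on $[0,y]$ has right derivative zero at $\pi$ and is therefore minimal there. If $\pi\ge y$, then $u+\sigma d_y(u)=u+(y-u)h(u)/h(\pi)\ge y$ for $u\le y$, so that $r_y(\sigma)=y$.

The last assertion follows from (3.2), since for $\pi>0$ the two expressions defining $\sigma$ agree at $y=\pi$. □

Under (C1) we define a test $\varphi_n^*$ by
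$$R_n=\max\{k\in\{1,\dots,n\}:\hat F_n(t)\ge r_{k/n}(t)\text{ for all }t\in[\sigma(0,k/n),1]\},$$
with $\max\varnothing=0$. It rejects the $R_n$ hypotheses with the smallest $p$-values, ties being broken by index. Note that $R_n$ is a nonincreasing function of $p$.

EXAMPLE 3.1 (Linear level function). For $g(\zeta)=\alpha\zeta$ we obtain $h\equiv1/\alpha$, $r_y(t)=\min\{t/\alpha,y\}$ and $\sigma(0,y)=\alpha y$. Both conditions hold, and $\varphi^*$ is the LSU procedure.

EXAMPLE 3.2 (Constant level). For $g\equiv\alpha$ we have $h(\pi)=\max\{(1-\pi)/\alpha,1\}$, and (C1) holds. Condition (C2) holds if and only if $\alpha\ge1/2$. The same applies to the level function $\min\{\alpha,\zeta\}$ of the AORC.

EXAMPLE 3.3 (Parabolic level function). For $\alpha\le1/4$ let
$$g_\alpha(\zeta)=\begin{cases}4\alpha\zeta(1-\zeta),&\zeta\le1/2,\\ \alpha,&\zeta\ge1/2.\end{cases}$$
Then $h(\pi)=(1-\pi)/\alpha$ for $\pi\le1/2$ and $h(\pi)=1/(4\alpha\pi)$ for $\pi\ge1/2$. Both conditions hold. For $y\le1/2$,
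$$r_y(t)=\frac{1+y}2-\frac{\alpha y}{4t}-\frac{(1-y)^2t}{4\alpha y},\qquad\sigma(0,y)=\frac{\alpha y}{1+y}\le t\le\frac{\alpha y}{1-y}.$$
For $y>1/2$ this formula applies up to $t=\alpha$, and $r_y(t)=\sqrt{t/\alpha}-t/(4\alpha y)$ on $[\alpha,4\alpha y^2]$. In both cases $r_y(t)=y$ for all larger $t$.

**4. FDR control and upper FDR bounds.** We use one cutoff for each possible number of true hypotheses. This device is taken from Goeman [8]. For a constant level and $\theta=1$, the following counting argument is essentially his Lemma 10.

LEMMA 4.1. *Let $\pi=1-\zeta_n<1$, let $y,\theta\in(0,1]$ and let $0<\sigma\le y/h(\pi)$. If at least $n[\pi\wedge y+\theta\sigma d_y(\pi)]$ rejected hypotheses have $p$-values at most $\sigma$, then*
$$\theta\Big(1-\frac{S_n}{ny}\Big)\le\bar g(\zeta_n)\,\frac{N_0(\sigma)}{n_0\sigma}.$$

PROOF. Put $x=S_n/n\le\pi$. We may assume $x\le y$, since otherwise the left-hand side is negative. Then
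$$\frac{N_0(\sigma)}{n\sigma}\ge\frac{\pi\wedge y-x}{\sigma}+\theta d_y(\pi)\ge\theta h(\pi)\Big[\frac{\pi\wedge y-x}{y}+1-\frac{\pi\wedge y}y\Big]=\theta h(\pi)\Big(1-\frac xy\Big).$$
Divide by $h(\pi)=\zeta_n/\bar g(\zeta_n)$. □

We also need the telescoping argument from Theorem 4.1 of [6]; see also [3]. Let $R_n$ be nonincreasing in $p$, let $0<\sigma_1\le\dots\le\sigma_n\le1$ and let $i\in I_0$. Put $b_k=P(R_n\ge k\mid p_i\le\sigma_k)$ and $b_{n+1}=0$. Summing over those $k$ with $P(p_i\le\sigma_k)>0$, we obtain from (P2)
$$\sum_k\frac{P(R_n=k,\,p_i\le\sigma_k)}{\sigma_k}\le\sum_kP(R_n=k\mid p_i\le\sigma_k)\le\sum_k(b_k-b_{k+1})\le1.\tag{4.1}$$

THEOREM 4.1. *Assume (C1) and (P2). If $h(\pi)+\pi h'(\pi)\ge0$ at $\pi=1-\zeta_n<1$, then*
$$\mathrm{FDR}(\varphi_n^*)\le\bar g(\zeta_n).$$
*In particular, under (C1) and (C2) this bound holds for every $n$ and every configuration in $\mathcal P_n$.*

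PROOF. By Lemma 3.1, the numbers $\sigma_k=\sigma(\pi,k/n)$ are nondecreasing. On $\{R_n=k\}$, the number of rejected $p$-values in $[0,\sigma_k]$ is
$$\min\{k,n\hat F_n(\sigma_k)\}\ge n\,r_{k/n}(\sigma_k).$$
Lemmas 3.1 and 4.1, with $y=k/n$ and $\theta=1$, bound the false discovery proportion on this event by $\bar g(\zeta_n)N_0(\sigma_k)/(n_0\sigma_k)$. Now take expectations and apply (4.1). For $n_0=0$ the FDR is zero. □

For a constant level, the effect of violating (C2) is governed by
$$\Delta(\zeta)=\Big(\frac{1-2\zeta}{2-2\zeta}\Big)^2\quad\text{for }\zeta<1/2,\qquad\Delta(\zeta)=0\quad\text{for }\zeta\ge1/2.$$

THEOREM 4.2. *Let $g\equiv\alpha$. Under (P2),*
$$\mathrm{FDR}(\varphi_n^*)\le\frac{\alpha}{1-\Delta(\zeta_n)}\le\frac43\,\alpha .$$

PROOF. Write $\zeta=\zeta_n$. By Theorem 4.1 we may assume $1/2<\pi<1-\alpha$. For $y=k/n$ put $\sigma_k=(y\wedge\pi)/h(\pi)$. These numbers are nondecreasing, and $\sigma_k\ge\sigma(0,y)=\alpha y/(1+y)$. If $y\le\pi$, then $r_y(\sigma_k)=y$.

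If $y>\pi$, then $\sigma_k=\alpha\pi/\zeta$. Put $f=1-\pi/y$. For $u\le y$,
$$\alpha d_y(u)\ge(1-u)\Big(1-\frac uy\Big)=\zeta f-\Big(\frac\zeta y+f\Big)(u-\pi)+\frac{(u-\pi)^2}y .$$
We add $(u-\pi)\zeta/\pi$ and minimize the right-hand side over all real $u$. Since $\zeta/y+f-\zeta/\pi=f(2\pi-1)/\pi$ and $yf\le\zeta$, this gives
$$\alpha\,\frac{r_y(\sigma_k)-\pi}{\sigma_k}\ge\zeta f-yf^2\Delta(\zeta)\ge(1-\Delta(\zeta))\,\alpha d_y(\pi).$$
Thus Lemma 4.1 applies with $\theta=1-\Delta(\zeta)$ in both cases, and (4.1) completes the proof. □

**5. Asymptotic optimality and its limits.** All our lower bounds on the FDR come from mixtures of independent $p$-values. Latent variables are a standard source of PRDS distributions [2], and a mixture with two states is used for a counterexample in [15]. We will need up to three states. We adopt the convention $(1-\pi/0)_+=0$.

LEMMA 5.1. *Let $\zeta\in(0,1)$, and let $w_1,\dots,w_m>0$ sum to one. Let $F_j$ and $K_j$ be distribution functions of measures on $[0,1]$ with masses $\zeta$ and $\pi$, respectively. Suppose that*

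(a) *$F_1\ge\dots\ge F_m$ and $K_1\ge\dots\ge K_m$;*

(b) *$\sum_{j\le l}w_jF_j(t)$ is concave for every $l$ and equals $\zeta t$ for $l=m$.*

*Then for every sequence $\varphi$ there are configurations satisfying (P1), with $\zeta_n\to\zeta$, for which*
$$\liminf_{n\to\infty}\mathrm{FDR}(\varphi_n)\ge\sum_{j=1}^mw_j\Big(1-\frac{\pi}{y_\varphi(F_j+K_j)}\Big)_+ .\tag{5.1}$$
*In particular, the sum is at most $g(\zeta)$ if $\varphi$ is $g$-valid.*

PROOF. Fix $I_0$ and draw $J$ with $P(J=j)=w_j$. Given $J=j$, let the $p_i$ be independent, with distribution function $F_j/\zeta$ for $i\in I_0$ and $K_j/\pi$ otherwise.

Let $i\in I_0$. By (b), $p_i$ is uniform, and
$$P(J\le l\mid p_i=t)=\zeta^{-1}\sum_{j\le l}w_jF_j'(t)$$
has a version that is nonincreasing in $t$. By (a), for decreasing $A$ the probability $P(p\in A\mid p_i=t,J=j)$ is nonincreasing in both $t$ and $j$. These two facts give (P1).

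Now put each index into $I_0$ with probability $\zeta$, independently of the other indices and of $J$. Given $J=j$, the $p$-values are then i.i.d. with distribution function $F_j+K_j$. The false discovery proportion is at least $(1-(n-n_0)/R_n)_+$ when $R_n>0$, and $\zeta_n\to\zeta$ in probability. Hence (5.1) holds for the FDR averaged over $I_0$. Since $P(|\zeta_n-\zeta|\le n^{-1/3})\to1$, it remains to choose, among the sets $I_0$ with this property, one with the largest FDR. □

THEOREM 5.1 (The best rejection rate).

(i) *If $\varphi$ is $g$-valid, then $y_\varphi(G)\le y^*(G)$ for every concave $G$.*

(ii) *For every $G\in\mathcal G$ and $0<y<y^*(G)$ there is a $g$-valid $\psi$ with $y_\psi(G)\ge y$.*

(iii) *Under (C1), $y_{\varphi^*}(G)\ge y^*(G)$ for all $G\in\mathcal G$.*

PROOF. (i) Let $y=y_\varphi(G)>0$, $\pi\in(0,y)$ and $e=D_G(\pi)$. We claim that $e\ge d_y(\pi)$. This is clear if $e=\infty$ or $h(\pi)=1$.

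Otherwise consider the concave function $t\mapsto\int_0^t\min\{G'(u),e\}\,du$. Its value at $1$ is $1-\max_t(G(t)-et)\ge\zeta$. Scale it down to a function $F_1$ with $F_1(1)=\zeta$, and put
$$K_1=K_2=G-F_1,\qquad w_1=\zeta/e,\qquad F_2(t)=\frac{\zeta t-w_1F_1(t)}{1-w_1}.$$
If $w_1=1$, then $F_1(t)=\zeta t$ and the second state is omitted. The function $F_2$ is nondecreasing and convex, so $F_2(t)\le\zeta t\le F_1(t)$. Lemma 5.1 yields
$$(\zeta/e)(1-\pi/y)\le g(\zeta)=\zeta/h(\pi),$$
which is the claim. It extends to $\pi=0$ because $D_G$ is nonincreasing and $d_y$ is continuous. For $\pi\ge y$ it is trivial.

For (ii) and (iii), fix $G\in\mathcal G$ and $0<y<y^*(G)$. We have $D_G(0)>d_y(0)$ by the definition of $\mathcal G$. On $(0,y]$ we have $D_G\ge d_{y'}>d_y$ for $y<y'<y^*(G)$. By lower semicontinuity,
$$\inf_{[0,y]}(D_G-d_y)>0.\tag{5.2}$$

(ii) For $\pi\in[0,y]$ put $L_\pi(t)=\pi+t\,d_y(\pi)$ and $\tau=y/h(\pi)<1$, so that $L_\pi(\tau)=y$. We first show that $G>L_\pi$ somewhere on $[0,\tau]$.

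Suppose not. By (5.2), $G>L_\pi$ somewhere on $(\tau,1]$. A supporting line of $G$ at $\tau$ therefore has slope $e>d_y(\pi)$ and intercept $u\in[0,\pi)$. But then
$$D_G(u)\le e\le(y-u)h(\pi)/y\le d_y(u),$$
contrary to (5.2).

By continuity and compactness, there are $\varepsilon>0$ and points $\sigma_\pi\in(0,y/h(\pi)]$ such that $G(\sigma_\pi)\ge L_\pi(\sigma_\pi)+\varepsilon$ for all $\pi\in[0,y]$. Let $\psi_n$ reject the hypotheses with the $\lceil ny\rceil$ smallest $p$-values if $\sup_t|\hat F_n(t)-G(t)|\le\varepsilon$, and none otherwise. The Glivenko–Cantelli theorem gives $y_\psi(G)\ge y$.

For a configuration with $\pi=1-\zeta_n<1$, apply Lemma 4.1 with $\theta=1$ and the nonrandom cutoff $\sigma=\sigma_{\pi\wedge y}$. It shows that the false discovery proportion is at most
$$\bar g(\zeta_n)\frac{N_0(\sigma)}{n_0\sigma}+\frac1{ny}.$$
Hence $\mathrm{FDR}(\psi_n)\le\bar g(\zeta_n)+1/(ny)$, and $\psi$ is $g$-valid.

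(iii) Let $t\in(0,1]$, and let $u\in[0,1]$ be the intercept of the left tangent of $G$ at $t$. Then $G(t)\ge u+tD_G(u)$. If $u\le y$, we use (5.2). If $u>y$, we use $u+t(1-u)\ge y+t(1-y)$. In either case $G(t)\ge r_y(t)+\varepsilon t$, with $\varepsilon>0$ not depending on $t$.

For $k=\lfloor ny\rfloor$ we have $r_{k/n}\le r_y$ and $\sigma(0,k/n)\to\sigma(0,y)>0$. Thus $P_G(R_n\ge k)\to1$. □

A $g$-valid sequence is therefore asymptotically optimal exactly if $y_\varphi=y^*$ on $\mathcal G$.

We will bound $y^*$ from below by the following criterion. Let $G$ be concave with $G(0)\le v<1$, and let $e\ge1-v$. Then
$$D_G\ge d_y\text{ on }[G(0),v),\quad G\Big(\frac{1-v}e\Big)=1,\quad e\ge d_y(v)\qquad\Longrightarrow\qquad y^*(G)\ge y.\tag{5.3}$$
Indeed, $D_G(u)=\infty$ for $u<G(0)$, while (2.1) gives $D_G(u)\ge e(1-u)/(1-v)\ge d_y(u)$ for $u\ge v$.

REMARK 5.1. For the Dirac-uniform limit $G(t)=1-\zeta+\zeta t$ with $0<\zeta<1$, (3.1) and (5.3) give $y^*(G)=(1-\zeta)/(1-\bar g(\zeta))$. For $g\equiv\alpha$ this is the ordinate at which $G$ first meets the AORC in [6].

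The next lemma is the main step. It couples the behavior of a procedure at two distributions by placing them in a single PRDS configuration. The null density of the second state rises exactly where that of the first state falls. The false hypotheses conceal this rise, so that both observed distribution functions are concave.

LEMMA 5.2. *Let $\pi\in(0,1)$ with $h(\pi)>1$, and let $0<\delta<\min\{\pi,\zeta\}$. Let $e_-,e_0,e_+>0$ and $\kappa=e_0-e_+$ satisfy*
$$\zeta\kappa\ge\delta e_0,\qquad e_+>\zeta,\qquad\zeta<e_--\kappa\le e_0.\tag{5.4}$$
*Define*
$$G_1(t)=\min\{\pi+e_0t,\ \pi+\delta+e_+t,\ 1\},\qquad G_2(t)=\min\{\pi-\delta+e_-t,\ G_1(t)\}.$$
*Then $G_1,G_2\in\mathcal G$, and the following statements hold.*

(i) *If $\varphi$ is $g$-valid and $y_\varphi(G_j)\ge y_j>0$ for $j=1,2$, then*
$$d_{y_1}(\pi)+d_{y_2}(\pi)\le e_-+e_+.\tag{5.5}$$

(ii) *If the segment from $(\pi,e_0)$ to $(\pi+\delta,e_+)$ lies on or above the graph of $d_y$, then $y^*(G_1)\ge y$.*

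PROOF. Let $\tau=\delta/\kappa$. Then $e_0\tau\le\zeta$ and $\tau<1$. Put
$$K_1\equiv\pi,\qquad K_2(t)=K_3(t)=\pi-\delta+\min\{\kappa t,\delta\},$$
and $F_j=G_j-K_j$ for $j=1,2$. By (5.4),
$$\begin{aligned}F_1(t)&=e_0t,&F_2(t)&=(e_--\kappa)t&&\text{on }[0,\tau],\\ F_1(t)&=\min\{\delta+e_+t,\zeta\},\quad&F_2(t)&=\min\{e_-t-\delta,F_1(t)\}\quad&&\text{on }[\tau,1].\end{aligned}$$
Hence $\zeta t\le F_2(t)\le F_1(t)\le\zeta$. In particular, $G_1$ and $G_2$ are concave distribution functions with an atom at $0$.

The sum $F_1+F_2$ equals $(e_-+e_+)t$ on $[0,\tau]$. On $[\tau,1]$ it is concave and does not exceed this line. It is therefore concave on $[0,1]$, as is $F_1$. Set
$$w_1=w_2=\frac{\zeta}{e_-+e_+}<\frac12,\qquad w_3=1-2w_1,\qquad F_3(t)=\frac{\zeta t-w_1(F_1+F_2)(t)}{w_3}.$$
Then $F_3$ is nondecreasing and convex, with $F_3(0)=0$ and $F_3(1)=\zeta$. Thus $F_3(t)\le\zeta t\le F_2(t)$. Lemma 5.1 gives
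$$w_1\sum_{j=1}^2(1-\pi/y_j)_+\le\zeta/h(\pi),$$
which is (5.5).

For (ii), note that $D_{G_1}(u)\ge(G_1(\tau)-u)/\tau=e_0-\kappa(u-\pi)/\delta$, and apply (5.3) with $v=\pi+\delta$ and $e=e_+$. □

THEOREM 5.2 (Existence of asymptotically optimal procedures). *For a level function $g$, an asymptotically optimal $g$-valid sequence exists if and only if (C1) and (C2) hold.*

*If they hold, $\varphi^*$ is asymptotically optimal and satisfies $\mathrm{FDR}(\varphi_n^*)\le g(\zeta_n)$ under (P2) for every $n$. If one of them fails, there are two piecewise linear $G_1,G_2\in\mathcal G$ such that no $g$-valid sequence attains $y^*$ at both.*

PROOF. Sufficiency follows from Theorems 4.1 and 5.1. For necessity we construct in each case an instance of Lemma 5.2, together with numbers $y_j\le y^*(G_j)$ that violate (5.5).

*Suppose that (C1) fails.* By (2.1), the set $U_y=\{u\in(0,1):d_y(u)>1-u\}$ is an interval. If $d_y$ were convex on $U_y$ for all $y<1$, then letting $y\uparrow1$ would show that $d_1$ is convex on $\{h>1\}$. The continuous function $d_1(u)-(1-u)$ is nonnegative on this interval and zero to the right of it. It would thus be convex on $[0,1]$, which is excluded.

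Hence, for some $y<1$, the function $d_y$ exceeds its chord over some interval $[a,b]\subset U_y$. Let $\pi\in(a,b)$ be the largest point at which the excess is maximal, and put $d=d_y(\pi)>\zeta$. Then $h(\pi)>1$. Raising the chord by the maximal excess gives a line $\ell(u)=d-s(u-\pi)$ with
$$\ell\ge d_y\text{ on }[a,b],\qquad\ell>d_y\text{ on }(\pi,b].$$
For $u\in[a,\pi)$, (2.1) yields $\ell(u)\ge d(1-u)/\zeta$. Therefore $s\ge d/\zeta>1$.

For small $\delta$ put
$$e_-=d+s\delta,\qquad e_0=d+\sqrt\delta,\qquad e_+=d-s\delta .$$
Then $\kappa=\sqrt\delta+s\delta$ and $e_--\kappa=d-\sqrt\delta$, so (5.4) holds. The segment in Lemma 5.2(ii) lies strictly above the graph of $d_y$ on $[\pi,\pi+\delta]$. Hence $y^*(G_1)\ge y_1$ for some $y_1>y$.

Next, $G_2(1/s)=\pi+d/s\le1$, which gives $D_{G_2}\ge\ell$. For $t\ge1/s$ we have $G_2(t)=\min\{\pi+\delta+e_+t,1\}$. Thus (5.3), with $v=\pi+\delta$ and $e=e_+$, shows that $y^*(G_2)\ge y$. But
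$$d_{y_1}(\pi)+d_y(\pi)>2d=e_-+e_+ .$$

*Suppose that (C2) fails.* Since $h$ is locally Lipschitz, there is a point of differentiability $\pi\in(0,1)$ with $h(\pi)+\pi h'(\pi)<0$. In particular, $h'(\pi)<0$ and $h(\pi)>1$. Choose $y<1$ with $d_y(\pi)>\zeta$. By (3.2) there is an $s$ with
$$\max\{s_y(\pi),h(\pi)\}<s<s_1(\pi).$$
Put
$$e_-=d_y(\pi-\delta),\qquad e_0=d_1(\pi)=\zeta h(\pi),\qquad e_+=e_0-s\delta .$$
For small $\delta$, (5.4) holds and $\zeta+\delta<e_-<e_+$. Because $s<s_1(\pi)$, Lemma 5.2(ii) gives $y^*(G_1)=1$.

Moreover, $G_2(t)=\min\{\pi-\delta+e_-t,1\}$. Thus (5.3), with $v=\pi-\delta$ and $e=e_-$, gives $y^*(G_2)\ge y$. However,
$$e_-+e_+=d_1(\pi)+d_y(\pi)-(s-s_y(\pi))\delta+o(\delta),$$
which violates (5.5) for small $\delta$. □

COROLLARY 5.1 (Examples 3.1–3.3 continued).

(i) *The LSU procedure is asymptotically optimal for $g(\zeta)=\alpha\zeta$.*

(ii) *For $g\equiv\alpha$ and for $g(\zeta)=\min\{\alpha,\zeta\}$, an asymptotically optimal sequence exists if and only if $\alpha\ge1/2$.*

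(iii) *For $\alpha\le1/4$, $g_\alpha$ is the largest level function below $\min\{\alpha,\zeta\}$ that admits an asymptotically optimal sequence.*

PROOF. Only the maximality in (iii) remains to be shown. For $\zeta\le1/2$, (C2) gives $\bar g(\zeta)\le4\zeta(1-\zeta)\,\bar g(1/2)\le g_\alpha(\zeta)$. □

REMARK 5.2. Neither condition implies the other. Example 3.2 with $\alpha<1/2$ satisfies only (C1). For $\alpha\le1/2$, the level function $\alpha\zeta\max\{1,2(1-\zeta)\}$ satisfies only (C2), since $d_1$ has a concave kink at $1/2$.

The proof of Theorem 5.2 uses small perturbations. For small constant levels the unavoidable excess is in fact a fixed fraction of $\alpha$, and it agrees with Theorem 4.2 to first order in $\Delta$.

THEOREM 5.3. *Fix $\zeta\in(0,1/2)$. There is a constant $C=C(\zeta)$ such that the following holds for $g\equiv\alpha$ and all sufficiently small $\alpha$. If $y_\varphi\ge y^*$ on $\mathcal G$, then there are configurations satisfying (P1), with $\zeta_n\to\zeta$, for which*
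$$\liminf_{n\to\infty}\mathrm{FDR}(\varphi_n)\ge(1+\Delta(\zeta))\,\alpha-C\alpha^2 .$$

PROOF. Let $a(x)=x$ on $[0,1/2]$ and $a(x)=1-1/(4x)$ on $[1/2,\pi]$, and continue $a$ along its tangent for $x\ge\pi$. Then $a$ is concave, $a(2\pi)=1$, and $a(x)\ge1-1/(4x)$ for all $x>0$. The function $b(x)=x-a(x)$ is convex and nondecreasing. For $x\ge\pi$ it equals $cx-c'$, where
$$c=1-\frac1{4\pi^2},\qquad c'=1-\frac1{2\pi},\qquad c-\frac{c'}\pi=\Delta(\zeta).$$

Put $w_1=\alpha/\zeta$, $w_2=c/2$, $w_3=1-w_1-w_2$ and $\delta=\alpha c'/w_2$, and assume $\alpha\le\zeta w_2/2$. With $x=\zeta t/\alpha$, define
$$F_1(t)=\zeta\min\{a(x),1\},\qquad F_2(t)=\min\{\alpha b(x)/w_2,\zeta\},\qquad F_3(t)=\frac{\zeta t-w_1F_1(t)-w_2F_2(t)}{w_3}.$$

We check the assumptions of Lemma 5.1. All three functions equal $\zeta$ at $t=1$. For $x\le2\pi$ we have $b(x)\le x\le2a(x)$, and for $x\ge2\pi$ we have $F_1=\zeta$. Hence $F_2\le F_1$.

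The function $w_1F_1+w_2F_2$ has slope $\zeta$ while $x<2\pi$, then slope $c\zeta$ until $F_2$ reaches $\zeta$, and then slope $0$. It is therefore concave, and $F_3$ is nondecreasing. On the first of these three intervals $F_3=0$. On the second, $F_3$ has slope $(1-c)\zeta/w_3\le\zeta$, whereas $F_2$ has slope $2\zeta$. Hence $F_3\le F_2$.

Finally, let
$$G_1=\pi+F_1,\qquad G_2(t)=\min\{\pi-\delta+2\zeta t,1\},$$
and put $K_1\equiv\pi$ and $K_2=K_3=G_2-F_2$. Since $b'\le c$, the function $K_2$ is nondecreasing, and it equals $\pi$ for $x\ge\pi$. Thus Lemma 5.1 applies, and $G_1,G_2\in\mathcal G$.

We have $G_1(t)\ge1-\alpha/(4t)$. Evaluating at $t=\alpha/[2(1-u)]$ gives $D_{G_1}(u)\ge(1-u)^2/\alpha=d_1(u)$ for $u\le1-\alpha$. For larger $u$ we have $d_1(u)=1-u\le D_{G_1}(u)$. Thus $y^*(G_1)=1$.

By (5.3), $y^*(G_2)\ge y_2$ for small $\alpha$, where $y_2=\pi+O(\alpha)$ solves $d_{y_2}(\pi-\delta)=2\zeta$. The sum in (5.1) is therefore at least
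$$w_1\zeta+w_2\Big(1-\frac\pi{y_2}\Big)=\alpha+w_2\Big(\frac{2\zeta\alpha}{\zeta+\delta}-\frac\delta{y_2}\Big)=\alpha+\Big(c-\frac{c'}\pi\Big)\alpha+O(\alpha^2).\qquad\square$$

**6. Concluding remarks.** Since $\Delta(\zeta)\to1/4$ as $\zeta\to0$, a procedure that matches the rejection rate of every level $\alpha$ procedure on $\mathcal G$ has asymptotic worst-case FDR at least $(5/4-o(1))\alpha$ as $\alpha\to0$. By Theorems 4.2 and 5.1, $4\alpha/3$ suffices. We have not determined the exact constant.

For $\alpha<1/2$, Corollary 5.1 applies to closed BH, to anchored BH and to any further improvement of them that is valid under PRDS. Each is beaten at some $G\in\mathcal G$ by another valid procedure, by a positive proportion of all hypotheses. For $\alpha\le1/4$, passing from $\alpha$ to $g_\alpha$ restores a best procedure and tightens the requirement only when most hypotheses are false.

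Our upper FDR bounds use only superuniformity and the monotonicity of $P(R_n\ge k\mid p_i\le t)$, which is condition (D1) of [6] imposed for all $t$. The lower bounds use only uniform null $p$-values and conditional independence given a variable with at most three values. This is why the two versions of PRDS lead to the same answer. Narrower models, such as normal test statistics with a known correlation matrix, are not covered by the lower bounds.

Finally, our criterion concerns the proportion of rejections achieved with probability tending to one. Criteria based on expectations can favor procedures whose rejection proportion remains random in the limit [11], and we do not treat them. Nor does asymptotic optimality imply that $\varphi_n^*$ contains all rejections of the LSU procedure for finite $n$.
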